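# A Short Proof of the High-Probability Bound for Stochastic Continuous Greedy, and Its Sharp Form under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Stochastic Continuous Greedy (SCG) with momentum parameter $\rho_t=t^{-\alpha}$ for maximizing a monotone DR-submodular function. The main theorem of Becker, Gao, Zadouri and Mirzasoleiman (2023) states that $T$ steps reach $(1-1/e)OPT-\mathcal O(T^{-1/2})$ with high probability. We first prove this theorem, with its constants and its printed noise assumption, by adding two one-step inequalities. That assumption, however, forces the noise to vanish. Under the usual meaning of sub-Gaussian noise, we show that the theorem is false for every $\alpha\in(0,1)$. Applying our argument to windows of steps gives the error $\mathcal O(T^{-\min\{\alpha/2,\,1/3\}})$ in that setting, and we prove a matching lower bound.

## 1 INTRODUCTION

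Continuous functions with diminishing returns need not be concave, yet they can be maximized efficiently up to a constant factor. In the stochastic version of the problem, we seek

$$\max_{x\in\mathcal C}F(x),\qquad F(x)=\mathbb E_{z\sim P}[\tilde F(x,z)],$$

using only sampled gradients. SCG [12] follows the best feasible direction for a running average of these samples. After $T$ steps, its expected value is at least $(1-1/e)OPT-\mathcal O(T^{-1/3})$.

Becker et al. [2] asked what can be guaranteed for a single run. Their strongest result, and the only one we treat, is their Theorem 4. For $\rho_t=t^{-\alpha}$ with $\alpha\in(0,1)$, it asserts that with probability greater than $1-\delta$,

$$F(x_T)\ge\Big(1-\frac1e\Big)OPT-\frac{2DK\sigma\sqrt{\log(1/\delta)}}{T^{1/2}}-\frac{4K+1}{2}\cdot\frac{LD^2}{T}.\tag{1}$$

Here $K=\frac1{1-\alpha}\Gamma\big(\frac1{1-\alpha}\big)$, and $D$, $L$, $\sigma$ measure the size of $\mathcal C$, the smoothness of $F$, and the noise.

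Their proof bounds the total distance between the running average and the true gradient. It unrolls the momentum, exchanges a double sum, estimates a series by the Gamma function, and applies Hoeffding's inequality. This route cannot give (1), because the total distance can grow like $T^\alpha$ even without noise (Appendix A.4).

We instead add one nonnegative term to the optimality gap, and observe that the sum contracts. Our contributions are the following.

- We give a short proof of (1) under the noise assumption printed in [2], for every $\alpha$ and $T$ (Theorem 1). That assumption admits only exact gradients.
- For sub-Gaussian noise in the usual sense, we prove (1) with its noise term replaced by one of order $T^{-\alpha/2}+T^{-1/3}$ (Theorem 2).
- We show that both exponents are necessary (Theorem 3). Hence the statement that [2] evidently intended is false, and we do not claim to prove it.

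**Table 1:** Shortfall of SCG from $(1-1/e)OPT$, for fixed $\alpha$ and a fixed small $\delta$.

| Noise assumption | Stated in [2] | This paper |
|---|---|---|
| As printed in [2] | $\mathcal O(T^{-1/2})$ | $\mathcal O(T^{-1})$, almost surely |
| Usual sub-Gaussian | $\mathcal O(T^{-1/2})$ | $\Theta(T^{-\min\{\alpha/2,1/3\}})$ in the worst case |

## 2 RELATED WORK

**Continuous greedy.** The method was developed for multilinear extensions [4] and extended to DR-submodular functions [3]. Hassani et al. [6] showed that it can fail with single-sample gradients, and Mokhtari et al. [12] repaired it with momentum. Our Lemma 1 is the standard progress inequality from this line of work. Both [12] and [2] go on to estimate how closely the momentum tracks the gradient. We know of no other proof or correction of (1).

**Averaged gradients in convex optimization.** The inequality behind our proof is the induction step of the *be-the-leader* lemma [8]. Online learning was applied to Frank–Wolfe methods in [1], and Frank–Wolfe with averaged gradients is analyzed through primal-dual gaps in [9, 11]. Potentials that add a conjugate function of the momentum to the objective appear in [14, 5, 13]. Our potential is of this kind. What we add is its use for continuous greedy, the window version that handles noise, and the lower bounds.

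**Concentration of vector martingales.** Lemma 4 is a known type of estimate. We prove it by Pinelis's hyperbolic cosine method [15], under the light-tail condition of [7].

## 3 BACKGROUND AND PROBLEM FORMULATION

**Continuous submodular functions.** Let $\mathcal X=\prod_{i=1}^d[0,u_i]$. A differentiable $F:\mathcal X\to\mathbb R_+$ is *monotone* if $\nabla F\ge0$. It is *DR-submodular* if $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$. Such a function is concave along nonnegative directions. Vector inequalities and the maximum $x\vee y$ are coordinatewise, and norms are Euclidean.

**Stochastic maximization.** Throughout, $F$ is monotone and DR-submodular, and $\mathcal C\subseteq\mathcal X$ is compact and convex. We fix a maximizer $x^*\in\mathcal C$ and write $OPT=F(x^*)$.

## 4 HIGH-PROBABILITY BOUNDS FOR STOCHASTIC CONTINUOUS GREEDY

We use Algorithm 3 of [2], indexed so that $x_T$ is the point after $T$ updates. It starts from $x_0=\bar g_0=0$. For $t=1,\dots,T$, it draws $g_t=\nabla\tilde F(x_{t-1},z_t)$ and sets

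$$\bar g_t=(1-\rho_t)\bar g_{t-1}+\rho_tg_t,\qquad v_t\in\arg\max_{v\in\mathcal C}\langle\bar g_t,v\rangle,\qquad x_t=x_{t-1}+\frac{v_t}T,$$

where $\rho_t=t^{-\alpha}$ and $\alpha\in(0,1)$. We abbreviate

$$\nabla_t=\nabla F(x_{t-1}),\qquad \xi_t=g_t-\nabla_t,\qquad \Delta_t=OPT-F(x_t),\qquad q=1-\frac1T.$$

**Assumption 1.** For all $v,w\in\mathcal C$, we have $\|v-w\|\le D$ and $\|v\|\le D$.

**Assumption 2.** The gradient $\nabla F$ is $L$-Lipschitz on $\mathcal X$.

The bound $\|v\|\le D$ follows from the diameter bound when $0\in\mathcal C$. It is assumed in [12] and used without being listed in [2]. Inequality (1) fails without it (Appendix A.4). We take $L,D>0$, since the other cases follow by taking limits.

### 4.1 The Bound under the Printed Assumption

The following is Assumption 5 of [2].

**Assumption 3.** The gradients are unbiased, and $\mathbb E\,e^{\lambda\|\xi_t\|^2}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\mathbb R$.

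Jensen's inequality gives $\mathbb E\|\xi_t\|^2\le\sigma^2\lambda/2$ for every $\lambda>0$. Therefore $\xi_t=0$ almost surely. Removing the square on $\|\xi_t\|$ leads to the same conclusion. The proof in [2] depends on this feature, since it treats $\|\xi_t\|$ as having mean zero. One difficulty remains: SCG chooses its direction from gradients that are about $t^\alpha$ steps old.

**Theorem 1** (Theorem 4 of [2]). *Under Assumptions 1, 2 and 3, for every $T\ge1$, almost surely*

$$F(x_T)\ge\Big(1-\frac1e\Big)OPT-\frac{4K+1}2\cdot\frac{LD^2}T.$$

*In particular, (1) holds. If $T>4K$, the factor $4K+1$ can be replaced by $1$.*

The proof uses the advantage of $v_t$ over $x^*$, as measured by the momentum:

$$\phi_t=\max_{v\in\mathcal C}\langle\bar g_t,v-x^*\rangle=\langle\bar g_t,v_t-x^*\rangle\ge0.$$

Any progress lost by following old gradients is paid for by a decrease in $t^\alpha\phi_t/T$. The sum $\Delta_t+t^\alpha\phi_t/T$ therefore obeys the recursion of exact continuous greedy. Appendix A.1 contains the whole proof.

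### 4.2 Corrected Bound under Sub-Gaussian Noise

Next, we allow nonzero noise. Let $\mathbb E_{t-1}$ denote expectation given $z_1,\dots,z_{t-1}$.

**Assumption 4.** For every $t$, we have $\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}e^{\|\xi_t\|^2/\sigma^2}\le e$.

**Theorem 2.** *Let $\delta\in(0,1)$ and $\tau=\sigma\sqrt{\log(2/\delta)}$. Under Assumptions 1, 2 and 4, for every $T\ge1$, with probability at least $1-\delta$,*

$$F(x_T)\ge\Big(1-\frac1e\Big)OPT-\frac{6D\tau}{T^{\alpha/2}}-3D\Big(\frac{LD\tau^2}T\Big)^{1/3}-\frac{4K+1}2\cdot\frac{LD^2}T.$$

Letting $\sigma\to0$ recovers the displayed bound of Theorem 1. The proof, in Appendix A.2, compares $\phi_t$ with $\phi_{t-n}$ instead of $\phi_{t-1}$. Only the last $n$ gradients then enter the error, and $n$ can be tuned in the analysis without changing the algorithm.

### 4.3 Tightness of the Corrected Bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For each $\alpha\in(0,1)$ and all sufficiently large $T$, there are an instance and a rule for breaking ties such that Assumptions 1, 2 and 4 hold with $D=\sqrt2$ and $L=\sigma=1$, and*

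$$\mathbb P\Big(F(x_T)\le\Big(1-\frac1e\Big)OPT-c\,T^{-\min\{\alpha/2,\,1/3\}}\Big)\ge\frac1{10}.$$

*The noise is conditionally symmetric and satisfies $\|\xi_t\|=1$.*

The exponent is less than $1/2$, so this contradicts (1) for $\delta<1/10$ and large $T$. The contradiction persists under any definition of sub-Gaussian noise that includes bounded symmetric noise. The instances depend on $T$, so we make no claim about the asymptotic rate on one fixed instance. The proof is in Appendix A.3.

## 5 CONCLUSION

One potential function proves the main theorem of [2] under its printed noise assumption. It shows that, for $T>4K$, momentum adds nothing to the usual error bound of continuous greedy. With sub-Gaussian noise, the worst-case error has order $T^{-\min\{\alpha/2,1/3\}}$. Thus every $\alpha\in[2/3,1)$ attains the rate of [12] with high probability, and no $\alpha\in(0,1)$ improves on it.

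## A PROOFS

### A.1 Proof of Theorem 1

We use the standard progress inequality and one numerical fact.

**Lemma 1.** *Under Assumptions 1 and 2,*

$$\Delta_t\le q\Delta_{t-1}-\frac1T\langle\nabla_t,v_t-x^*\rangle+\frac{LD^2}{2T^2}.\tag{2}$$

*Proof.* Put $x=x_{t-1}$. Monotonicity and concavity along nonnegative directions give

$$\Delta_{t-1}\le F(x\vee x^*)-F(x)\le\langle\nabla_t,x\vee x^*-x\rangle\le\langle\nabla_t,x^*\rangle.$$

Smoothness gives $\Delta_t\le\Delta_{t-1}-\frac1T\langle\nabla_t,v_t\rangle+\frac{LD^2}{2T^2}$. Combine the two. ∎

**Lemma 2.** *If $T>4K$, then $t^\alpha-1\le q(t-1)^\alpha$ for $t=1,\dots,T$.*

*Proof.* Let $m=1/(1-\alpha)$, so that $K=\Gamma(m+1)$. We have $4\Gamma(m+1)\ge2^m$: this is clear for $m\in[1,2]$, and adding $1$ to $m$ at least doubles the left side. Hence $T\ge2^m\ge m$.

It follows that $\alpha+s/T\le s^{1-\alpha}$ at $s=1$ and at $s=T$, and by concavity on all of $[1,T]$. For such $s$,

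$$(s+1)^\alpha\le s^\alpha+\alpha s^{\alpha-1}\le qs^\alpha+1.$$

Take $s=t-1$. The case $t=1$ is trivial. ∎

*Proof of Theorem 1.* Assumption 3 gives $g_t=\nabla_t$ almost surely, so $t^\alpha\bar g_t=(t^\alpha-1)\bar g_{t-1}+\nabla_t$.

Suppose $T>4K$. Take the inner product with $v_t-x^*$, and use $\langle\bar g_{t-1},v_t-x^*\rangle\le\phi_{t-1}$ and Lemma 2:

$$t^\alpha\phi_t\le q(t-1)^\alpha\phi_{t-1}+\langle\nabla_t,v_t-x^*\rangle.\tag{3}$$

Divide (3) by $T$ and add it to (2). The inner products cancel, so $\Psi_t=\Delta_t+t^\alpha\phi_t/T$ satisfies

$$\Psi_t\le q\Psi_{t-1}+\frac{LD^2}{2T^2}.$$

Since $\Psi_0\le OPT$ and $q^T\le1/e$, we obtain $\Delta_T\le\Psi_T\le OPT/e+LD^2/(2T)$.

If $T\le4K$, a crude bound suffices. The vector $\bar g_t$ is a convex combination of $\nabla_1,\dots,\nabla_t$, so it lies within $(t-1)LD/T$ of $\nabla_t$. As $\phi_t\ge0$, this gives $\langle\nabla_t,v_t-x^*\rangle\ge-(t-1)LD^2/T$. Iterating (2),

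$$\Delta_T\le\frac{OPT}e+\frac{(T-1)LD^2}{2T}+\frac{LD^2}{2T}\le\frac{OPT}e+\frac{(4K+1)LD^2}{2T}.\qquad∎$$

### A.2 Proof of Theorem 2

**Window averages.** Put $A_1=1$, $A_t=A_{t-1}/(1-\rho_t)$ for $t\ge2$, and $a_t=\rho_tA_t$. Set $a_t$, $A_t$, $\bar g_t$ and $\phi_t$ to zero for $t\le0$. Then

$$A_t=\sum_{s=1}^ta_s,\qquad A_t\bar g_t=\sum_{s=1}^ta_sg_s,\qquad \frac{a_{t-1}}{a_t}=\frac{t^\alpha-1}{(t-1)^\alpha}\le1\quad(t\ge2).$$

Fix an integer $n\ge1$ and let $B_t=A_t-A_{t-n}$. Define weights $c_{ts}=a_s/B_t$ for $\max\{0,t-n\}<s\le t$, and put

$$\hat g_t=\sum_sc_{ts}g_s,\qquad \hat\xi_t=\sum_sc_{ts}\xi_s.$$

The weights sum to one. Since $A_{t-n}\le(1-\rho_t)^nA_t\le A_t/(1+n\rho_t)$, they satisfy

$$c_{ts}\le\frac{a_t}{B_t}\le\rho_t+\frac1n.\tag{4}$$

**Lemma 3.** *If $T>4K$ or $n=T$, then $\sum_{t=1}^Tq^{T-t}\langle\hat g_t,v_t-x^*\rangle\ge0$.*

*Proof.* If $n=T$, then $\hat g_t=\bar g_t$ and every term is nonnegative.

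Let $T>4K$. Lemma 2 gives $a_{t-1}\le qa_t$ for $t\le T$, and hence $B_{t-1}\le qB_t$. So $w_t=q^{T-t}/B_t$ is nonincreasing. Put $w_t=0$ for $t>T$. From $B_t\hat g_t=A_t\bar g_t-A_{t-n}\bar g_{t-n}$, we get

$$\sum_{t=1}^Tq^{T-t}\langle\hat g_t,v_t-x^*\rangle\ge\sum_{t=1}^Tw_t(A_t\phi_t-A_{t-n}\phi_{t-n})=\sum_{t=1}^T(w_t-w_{t+n})A_t\phi_t\ge0.\qquad∎$$

**Lemma 4.** *Under Assumption 4, for deterministic $b_s\ge0$,*

$$\mathbb E\cosh\Big\|\sum_sb_s\xi_s\Big\|\le\exp\Big(\sigma^2\sum_sb_s^2\Big).$$

*Proof.* Let $h(y)=\cosh\|y\|$. Its Hessian has eigenvalues $\cosh\|y\|$ and $\sinh\|y\|/\|y\|$, both at most $h(y)$. Also $h(y+\theta u)\le h(y)e^{\theta\|u\|}$ for $\theta\ge0$. Taylor's formula with integral remainder gives

$$h(y+u)\le\langle\nabla h(y),u\rangle+h(y)\big(e^{\|u\|}-\|u\|\big).$$

Apply this to successive partial sums. The linear term has conditional mean zero. It thus suffices to show $\mathbb E_{s-1}(e^{bZ}-bZ)\le e^{b^2}$ for $Z=\|\xi_s\|/\sigma$ and $b\ge0$.

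For $b\le1$, use $e^r-r\le e^{r^2}$ and Jensen's inequality. For $b\ge1$, use $bZ\le(b^2+Z^2)/2$, which bounds the expectation by $e^{(b^2+1)/2}\le e^{b^2}$. ∎

*Proof of Theorem 2.* Suppose $T>4K$ or $n=T$. Smoothness gives

$$\|\hat g_t-\nabla_t\|\le(\min\{n,t\}-1)\frac{LD}T+\|\hat\xi_t\|.$$

Iterate (2), replace $\nabla_t$ by $\hat g_t$ using Cauchy–Schwarz, and apply Lemma 3:

$$\Delta_T\le\frac{OPT}e+\frac{LD^2}{2T}+\frac{LD^2}{T^2}\sum_{t=1}^T(\min\{n,t\}-1)+\frac DT\sum_{t=1}^T\|\hat\xi_t\|.\tag{5}$$

Let $r_t=\sqrt{\rho_t+1/n}$, $R=\sum_tr_t$ and $Y=R^{-1}\sum_t\|\hat\xi_t\|$. By (4), $\sum_sc_{ts}^2\le r_t^2$. For $\lambda>0$, convexity and Lemma 4 give

$$\mathbb E\cosh(\lambda Y)\le\sum_t\frac{r_t}R\,\mathbb E\cosh\frac{\lambda\|\hat\xi_t\|}{r_t}\le e^{\lambda^2\sigma^2}.$$

Markov's inequality with $\lambda=\tau/\sigma^2$ yields $\mathbb P(Y>2\tau)\le2e^{-\tau^2/\sigma^2}=\delta$. Moreover, $R\le2T^{1-\alpha/2}+T/\sqrt n$. So with probability at least $1-\delta$, the last term of (5) is at most

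$$\frac{4D\tau}{T^{\alpha/2}}+\frac{2D\tau}{\sqrt n}.$$

If $T\le4K$, take $n=T$. The last two terms of (5) are then at most $2KLD^2/T$ and $6D\tau T^{-\alpha/2}$.

If $T>4K$, take $n=\lceil(\tau T/(LD))^{2/3}\rceil$. Then

$$\frac{(n-1)LD^2}T+\frac{2D\tau}{\sqrt n}\le3D\Big(\frac{LD\tau^2}T\Big)^{1/3}.\qquad∎$$

### A.3 Proof of Theorem 3

Let the $z_t$ be independent uniform signs. Let $i(x)$ be the largest index of a positive coordinate of $x$, with $i(0)=1$. Both examples use the noise $\xi_t=z_te_{i(x_{t-1})}$, where $e_i$ is a standard basis vector. In each we show that

$$OPT=\epsilon\qquad\text{and}\qquad\mathbb EF(x_T)\le0.54\,\epsilon.\tag{6}$$

We use the Berry–Esseen theorem in the following form. If $Z=\sum_sb_sz_s$ has variance $V$, then the distribution function of $Z/\sqrt V$ is within $\max_s|b_s|/\sqrt V$ of the standard normal one. In particular,

$$\max_s|b_s|\le0.002\sqrt V\quad\Longrightarrow\quad\mathbb P\big(Z\le0.02\sqrt V\big)\le0.51.\tag{7}$$

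**The exponent $\alpha/2$, for every $\alpha$.** Let $\mathcal X=\mathcal C=[0,1]$ and $F(x)=\epsilon x$, with $\epsilon=0.01\,T^{-\alpha/2}$. Then $\bar g_t=\epsilon+Z_t$, where $Z_t=\sum_{s\le t}(a_s/A_t)z_s$ has coefficients at most $\rho_t$. Its variance satisfies $V_t=(1-\rho_t)^2V_{t-1}+\rho_t^2$, so $V_t\ge\rho_t/2$ by induction. In particular, $\epsilon\le0.02\sqrt{V_t}$.

SCG takes $v_t=1$ if $Z_t\ge-\epsilon$, and $v_t=0$ otherwise. By (7) and symmetry, $\mathbb Ev_t\le0.51$ once $t$ exceeds a constant depending only on $\alpha$. This proves (6) for large $T$.

**The exponent $1/3$, for $\alpha\ge2/3$.** Here the noise keeps SCG on a coordinate after its value is exhausted. Let $\mathcal X=[0,1]^{T+1}$, $\mathcal C=\{y\ge0:\sum_iy_i\le1\}$ and $\epsilon=10^{-9}T^{-1/3}$. Define

$$F(y)=\epsilon y_{T+1}+\sum_{i=1}^T\int_0^{y_i}(\epsilon-u)_+\,du.$$

This function is monotone, DR-submodular and $1$-smooth. Its partial derivatives are at most $\epsilon$, so $OPT=F(e_{T+1})=\epsilon$. Ties are broken toward the vertex $e_i$ of lowest index.

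Put $i_t=i(x_t)$, and consider the score vector

$$A_t(\bar g_t-\epsilon\mathbf 1)=\sum_{s=1}^ta_s(g_s-\epsilon\mathbf 1).$$

By induction, $i_t\le t+1$, and the scores are negative below $i_t$, nonnegative at $i_t$, and zero above $i_t$. Indeed, at step $t$ the scores below $i_{t-1}$ cannot increase, and those above it do not change. SCG keeps the index $i_{t-1}$ unless its score becomes negative. In that case it *switches* to $i_{t-1}+1$.

The score $U_t$ at $i_t$ is therefore a reflected walk, as in [10]. It satisfies

$$U_t\ge0,\qquad U_t\ge U_{t-1}+a_t(z_t-\epsilon),\qquad U_t=0\text{ at a switch}.\tag{8}$$

Let $k=\lceil\epsilon T\rceil$ and $n=\lceil T^{2/3}\rceil$, and fix $t\ge T/100$. For large $T$ we have $k<n<t$. Every step increases $F$ by at most $\epsilon/T$. Step $t$ gains nothing unless there is a switch at some $r\in(t-k,t]$, since otherwise its coordinate has already reached $k/T\ge\epsilon$.

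By (8), a switch at such an $r$ implies $\sum_{s=t-n+1}^ra_s(z_s-\epsilon)\le0$. With the weights of Appendix A.2, this gives

$$\sum_{s=t-n+1}^tc_{ts}z_s\le\epsilon+\max_{t-k<r\le t}\ \sum_{s=r+1}^tc_{ts}z_s.\tag{9}$$

For large $T$ we have $\epsilon\le0.01/\sqrt n$, and (4) gives $c_{ts}\le(100/T)^{2/3}+1/n\le23/n$. By Kolmogorov's maximal inequality, the maximum in (9) exceeds $0.01/\sqrt n$ with probability at most

$$10^4n\cdot k\,(23/n)^2\le0.01.$$

The left side of (9) has variance at least $1/n$, by Cauchy–Schwarz. By (7), it is at most $0.02/\sqrt n$ with probability at most $0.51$. So step $t$ gains anything with probability at most $0.52$. The steps $t<T/100$ contribute at most $0.01\epsilon$ in total, and (6) follows.

**From (6) to the theorem.** Markov's inequality gives $\mathbb P(F(x_T)\le0.6\epsilon)\ge0.1$.

It remains to realize the samples as gradients of nonnegative functions, as the model of [2] requires. The iterates lie in the grid $G=\mathcal X\cap(\mathbb Z/T)^d$. For $0<\eta<\min\{1/(2T),\,\epsilon/1000\}$, put

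$$\psi(x)=\sum_{p\in G}\langle e_{i(p)},x-p\rangle\Big(1-\frac{\|x-p\|^2}{\eta^2}\Big)_+^2,\qquad\tilde F(x,z)=F(x)+\eta+z\psi(x).$$

The summands have disjoint supports, so $|\psi|\le\eta$ and $\nabla\psi(p)=e_{i(p)}$ on $G$. Thus $\tilde F\ge0$, and it produces the samples used above.

The noise is also bounded by $1$ off the grid. Where $w=\|x-p\|^2/\eta^2\le1$, the vector $\nabla\psi(x)$ is the image of $e_{i(p)}$ under a symmetric matrix with eigenvalues $(1-w)^2$ and $(1-w)(1-5w)$. Both lie in $[-1,1]$.

The expected objective is now $F+\eta$, with optimum $\epsilon+\eta$. Since

$$0.6\epsilon+\eta\le(1-1/e)(\epsilon+\eta)-0.03\epsilon,$$

the theorem holds with $c=3\cdot10^{-11}$. ∎

### A.4 Two Remarks on the Original Statement and Proof

**The cumulative error is unbounded without noise.** For exact gradients, the lemma in Appendix A.5 of [2] asserts that $\sum_t\|\bar g_t-\nabla_t\|\le LDK$. Take $F(x)=2x-x^2/2$ on $\mathcal C=[0,1]$, so that $v_t=1$. Then $\ell_t=T(\bar g_t-\nabla_t)$ satisfies $\ell_1=0$ and $\ell_t=(1-t^{-\alpha})(\ell_{t-1}+1)$. Induction, using $(t-1)^\alpha+1\ge t^\alpha$, gives $\ell_t\ge(t^\alpha-1)/2$. The cumulative error is therefore $\Omega(T^\alpha)$. So the argument in [2] does not establish even Theorem 1.

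**A diameter bound alone is insufficient.** For $M>0$, let $\mathcal C=\{(M,u,1-u):0\le u\le1\}$. On $[0,M]\times[0,1]^2$, define

$$F(y)=1-(1-y_1/M)(1-y_2)+0.9\,y_3.$$

This function is monotone and DR-submodular with $L=1/M$, and $\mathcal C$ has diameter $\sqrt2$. With exact gradients and $T=1$, SCG returns $(M,1,0)$, which has value $1$. However, $(1-1/e)OPT=1.9(1-1/e)>1.2$. Hence (1) with $D=\sqrt2$ fails for large $M$ and small $\sigma$.
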